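# The Size of Exact Extended Formulations for Monotone Classification Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification trees of depth $D$ on $F$ binary features have an exact linear programming (LP) formulation of size $O_D(F^D)$ when no constraint couples different branches. We determine the cost of one standard coupling constraint: that a two-class tree be monotone in every feature. We consider exact LPs whose constraints may depend on the feature matrix but not on the labels or observation weights. For each fixed $D\ge3$, their minimum worst-case size is $\Theta_D(F^{\mu(D)})$, and $\mu(D)$ equals $2^D/D$ up to a factor polylogarithmic in $D$. The lower bound is unconditional and uses $O_D(F^2)$ observations. A union of junction-tree formulations attains the upper bound. We also prove that a monotone function of decision-tree depth $D$ depends on $O(2^D/\sqrt D)$ variables. This is tight and improves the earlier bound $2^{D-2}+2$.

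## 1 Introduction

A classification tree is often required to be monotone: turning a feature on must never lower the predicted class (Potharst and Feelders, 2002). This requirement compares predictions in different branches, so it cannot be checked along one root-to-leaf path.

Tu and Fan (2026) give an integral junction-tree LP of size $O_D(F^D)$ for trees of depth $D$ on $F$ binary features. They assume that the feasibility of each decision depends only on its ancestors, and note that other constraints call for larger separator states. We ask how large an exact LP must become under monotonicity, however it is designed.

### 1.1 Constrained Trees and Extended Formulations

Van der Linden et al. (2023) characterize the objectives and constraints for which subtrees can be optimized separately. More generally, problems of small treewidth have small exact LPs (Wainwright and Jordan, 2008; Kolman and Koutecký, 2015).

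Lower bounds on LP size rest on the factorization theorem of Yannakakis (1991). Chan et al. (2016) and Lee et al. (2015) transfer lower bounds from local relaxations to arbitrary LPs. Aboulker et al. (2019) prove bounds in terms of treewidth, and Pelleriti and Pokutta (2026) prove exponential bounds on sparse graphs. Treewidth also governs conditional time bounds (Marx, 2010) and the size of monotone arithmetic circuits (Komarath et al., 2022).

A separate literature studies monotone functions with shallow trees. Their total influence is at most $\sqrt D$ (O'Donnell and Servedio, 2007). The address function of Wegener (1985) depends on $\Omega(2^D/\sqrt D)$ variables, while the best earlier upper bound we know is $2^{D-2}+2$ (Wellens, 2020). Kane (2013) combines addressing with the random terms of Talagrand (1996) to obtain shallow monotone functions that are far from small juntas.

### 1.2 Discussion

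The treewidth results start from a given graph. For monotone trees no graph is given. Monotonicity can force distant nodes to test the same feature, and the question is how well connected this forced sharing can be.

Our construction uses Wegener's addressing and, like Kane's, random terms of Talagrand's type. Its new element is a way to join addresses that differ in nearly $\sqrt D$ bits while keeping the function monotone and shallow. Our upper bound shows that much longer joins are rare.

### 1.3 Proposed Approach and Contributions

We first express the optimal exponent $\mu(D)$ as a treewidth. That step adapts known techniques, and we include its proof for completeness. There are three contributions.

First, we prove $\mu(D)\ge 2^D/(D\log^{O(1)}D)$. Monotonicity therefore raises the exponent of every exact LP from $D$ to nearly $2^D/D$.

Second, we prove $\mu(D)=O(2^D\log^{3/2}D/D)$, so the lower bound is tight up to a polylogarithmic factor.

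Third, we show that the largest number of relevant features of a monotone depth-$D$ tree is $\Theta(2^D/\sqrt D)$. This is the exponent for listing all monotone classifiers. Junction trees improve on it by a factor of about $\sqrt D$.

Section 2 states the model and the main theorem. Section 3 gives the upper bounds, Section 4 the construction, and Section 5 concludes. Proofs are in the Electronic Companion.

## 2 Formulations for Monotone Trees

### 2.1 Problem Setup

Let $\mathcal M_D$ be the set of monotone Boolean functions, on any finite set of variables, computed by a decision tree of depth at most $D$. Monotonicity is required on the whole cube. For observations $Z=(z_1,\dots,z_n)$ in $\{0,1\}^F$, define

$$P_D(Z)=\operatorname{conv}\{(f(z_1),\dots,f(z_n)) : f\in\mathcal M_D,\ f:\{0,1\}^F\to\{0,1\}\}.$$

For any labels and observation weights, the misclassification loss is affine on $P_D(Z)$. We use no split penalty. The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in an LP that projects onto $P$. It does not increase on passing to a face or an affine image.

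### 2.2 Maximal Classifiers

For $f$ on variables $V$ and any map $\pi:V\to V'$, put $f^\pi(x)=f((x_{\pi(v)})_{v\in V})$. We say that $f$ *refines* $f^\pi$. If $f\in\mathcal M_D$, then $f^\pi\in\mathcal M_D$.

**Definition 1 (Maximal classifier).** A function in $\mathcal M_D$ is *maximal* if all its variables are relevant and no refinement in $\mathcal M_D$ has more relevant variables.

A tree has fewer than $2^D$ splits. Hence every member of $\mathcal M_D$ has a maximal refinement, and there are finitely many maximal functions up to renaming.

**Definition 2 (Interaction graph).** The graph $G_f$ has the relevant variables of $f$ as vertices. Two are adjacent if they occur in a common monomial of the multilinear polynomial of $f$. Writing $\operatorname{tw}$ for treewidth, set

$$\mu(D)=1+\max\{\operatorname{tw}(G_f): f\in\mathcal M_D\text{ is maximal}\}.$$

Two variables are adjacent exactly when their mixed second difference is nonzero somewhere. Fixing variables therefore gives a subgraph of $G_f$. The graph is connected, since a sum of two nonconstant functions of disjoint variables takes at least three values. Also $\mu(D)\ge D$, since a refinement of the conjunction of $D$ variables has degree at least $D$.

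### 2.3 Polyhedral Properties

Each maximal classifier gives a junction-tree LP that assigns features to its variables. No formulation has a smaller exponent than their union.

**Proposition 1 (Exact exponent).** *For fixed $D\ge3$,*
$$\max_Z\operatorname{xc}(P_D(Z))=\Theta_D(F^{\mu(D)}).$$
*The lower bound holds for a data set with $O_D(F^2)$ observations.*

**Theorem 1 (Order of the exponent).** *There is an absolute constant $C$ such that, for all sufficiently large $D$,*
$$\frac{2^D}{D\log^C D}\ \le\ \mu(D)\ \le\ C\,\frac{2^D\log^{3/2}D}{D}.$$

Extension complexity does not cover methods that optimize while computing their LP costs. The next statement applies to those as well.

**Corollary 1 (Running time).** *For $D\ge3$, a monotone depth-$D$ tree of minimum training error can be found with $O_D(nF^D+F^{\mu(D)})$ arithmetic operations. Under the Exponential Time Hypothesis (ETH), no algorithm does so in time $\psi(D)(nF)^{o(\mu(D)/D)}$, for any computable $\psi$.*

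## 3 Upper Bounds

### 3.1 Relevant Features

Fix a depth-$D$ tree for a monotone $f$, with no variable repeated on a path. Put $h=\lceil2\log_2D\rceil$ and $L=D-h$.

A *block* is a subtree rooted at depth $L$. We may assume that it queries only variables relevant to its own subfunction. It is *balanced* if the number of answers $1$ on the path to it is within $\sqrt{D\ln D}$ of $L/2$.

Let $m_i$ be the number of blocks that query variable $i$. Call $i$ *light* if it is queried only inside balanced blocks and $1\le m_i\le D/10$. An input that is sensitive to a light variable must be sensitive to many other variables. Such inputs are rare, which gives the following count.

**Proposition 2 (Light variables).** *For large $D$, at most $O(2^D/D)$ relevant variables are not light, and*
$$\sum_{i\text{ light}}m_i\le 4\cdot2^D/\sqrt D.$$

**Theorem 2 (Relevant features).** *The maximum number $\nu(D)$ of relevant variables of a function in $\mathcal M_D$ satisfies*
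$$\binom{D-1}{\lfloor (D-1)/2\rfloor}\le\nu(D)\le(4+o(1))\frac{2^D}{\sqrt D}.$$

The upper bound follows from Proposition 2. The lower bound is Wegener's. Read $D-1$ bits, output $0$ below the middle layer and $1$ above it, and on the middle layer output a separate variable for each string.

### 3.2 Small Separators

In a maximal classifier, the blocks that share a light variable are tied together by comparable inputs. When $m_i\le\sqrt D$, tied blocks have paths that differ in only $O(\sqrt{D\log D})$ answers. A random partition of the blocks then separates few shared variables.

**Proposition 3 (Treewidth bound).** *Every maximal $f\in\mathcal M_D$ has $\operatorname{tw}(G_f)=O(2^D\log^{3/2}D/D)$.*

## 4 Lower-Bound Construction

We construct a monotone function $g(a,\xi)$ with *address* bits $a$ and *payload* bits $\xi$. An address *selects* $v$ if $g(a,\xi)=\xi_v$ for all $\xi$.

### 4.1 Forced Minors

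The first proposition produces interactions that no refinement can remove.

**Proposition 4 (Forced minor).** *Let $g$ be monotone, and let $\Gamma$ be a graph on some of its payload variables. Suppose that:*

- *each vertex $v$ has a nonempty set $\mathcal A_v$ of addresses selecting it, and $\mathcal A_v$ is connected under comparability;*
- *each edge $uv$ has addresses $a\in\mathcal A_u$ and $a'\in\mathcal A_v$ with $g(a\vee a',0)=0$.*

*Then $\Gamma$ is a minor of $G_f$ for every monotone refinement $f$ of $g$.*

The second combines many functions at little more than the cost of naming one.

**Proposition 5 (Assembly).** *Consider a graph without isolated vertices. Its vertices, called controls, are pairs $p=(k,m)$, with $k\in\{0,1\}^\kappa$ and $m$ in a set of bounded size. Suppose adjacent controls differ in at most one bit of $k$. Suppose each $g_p$ is monotone, and that $g_p$ and $g_p\vee g_{p'}$ have depth at most $d$ for adjacent $p,p'$.*

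*Then there are words $c(p)$ and a monotone $g$ of depth at most $d+\kappa+O(\log\kappa)$ such that, for adjacent $p,p'$,*
$$g(c(p),\cdot)=g_p,\qquad g(c(p)\vee c(p'),\cdot)=g_p\vee g_{p'}.$$

### 4.2 Selectors

A *domain* is a set $\mathcal U$ of labeled addresses with the following property. Whenever $a\le a'$ lie in $\mathcal U$, the interval $[a,a']$ lies in $\mathcal U$ and has a single label.

**Definition 3 (Selector).** Fix a domain $\mathcal U$, a target $\theta$, and a set $C_\omega$ of *counted* address bits for each label $\omega$. At an address with label $\omega$, both $g^-$ and $g^+$ equal:

- $0$ if fewer than $\theta$ counted bits are $1$;
- $1$ if more than $\theta$ counted bits are $1$;
- the payload variable named $(\omega,a|_{C_\omega})$ otherwise.

Outside $\mathcal U$, the function $g^-$ is $1$ at addresses above some point of $\mathcal U$ and $0$ elsewhere. The function $g^+$ is $0$ at addresses below some point of $\mathcal U$ and $1$ elsewhere.

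Both functions are monotone. Inside $\mathcal U$, comparable addresses that both meet the target select the same variable. The other cases follow because no address outside $\mathcal U$ lies between two points of $\mathcal U$.

### 4.3 Exchanges

Let $N$ be large and even, and put $w=\lfloor\sqrt N/\log_2 N\rfloor$. Let $b$ be the least integer with $\binom bw\ge2^w$. Set

$$\rho=b-w,\qquad \delta=1/64,\qquad \kappa=\lceil2\log_2N\rceil.$$

The address bits, called *cells*, are $[N]$ and $2b$ spare cells $r_1,\dots,r_{2b}$. There are $\delta2^w$ *messages* $s$, assigned distinct $w$-sets $S_s\subseteq[b]$, and $\delta2^\rho$ *keys* $t$.

A *device* consists of $\rho$ key regions and $b$ memory regions, each with $2b$ cells. A key $t$ has a set $A_t$ with one cell in each key region, and a set $M_t$ with one cell in each memory region. Write $M_t[S]$ for the part of $M_t$ in the regions $S$, and put $\bar S=[b]\setminus S$. A second device has sets $A'_{t'}$ and $M'_{t'}$.

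Together the two devices occupy a set $Y$ of $O(b^2)=o(N)$ cells. Place disjoint copies $Y_1,Y_2$ of $Y$ in $[N]$. In *phase* $i\in\{1,2\}$, the devices are on $Y_i$, and the cells of $[N]\setminus Y_i$ are *data* cells. For each phase, each $k\in\{0,1\}^\kappa$, and each message $s$, there is a $w$-set $J_{k,s}$ of data cells. All these sets are chosen in Section EC.3.3.

Fix a phase and $k$. A label $\omega=(s,t,t')$ *marks* the cells $J_{k,s}\cup A_t\cup M_t\cup A'_{t'}\cup M'_{t'}$. Write $S=S_s$. Let $Q_\omega$ be the set of addresses for which the following hold, however the marked cells are reset.

- **(Q1)** No $J_{k,\tilde s}$ with $\tilde s\ne s$ is all $0$ or all $1$.
- **(Q2)** For $\tilde t\ne t$, the set $A_{\tilde t}$ is not all $1$, the set $M_{\tilde t}[\bar S]$ is not all $0$, and $M_{\tilde t}$ has fewer than $w$ ones.
- **(Q3)** Condition (Q2) holds for the second device and $t'$, with $0$ and $1$ interchanged.

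Each forbidden event is increasing or decreasing. Thus $Q_\omega$ contains the interval between any two of its comparable points.

**Table 1.** Eight patterns on the marked cells. A star leaves the cells free.

| | $J_{k,s}$ | $A_t$ | $M_t[\bar S]$ | $M_t[S]$ | $A'_{t'}$ | $M'_{t'}[\bar S]$ | $M'_{t'}[S]$ |
|---|---|---|---|---|---|---|---|
| size | $w$ | $\rho$ | $\rho$ | $w$ | $\rho$ | $\rho$ | $w$ |
| $\sigma_0$ | 0 | 1 | ∗ | ∗ | 0 | ∗ | ∗ |
| $\sigma_1$ | 0 | ∗ | 0 | ∗ | 0 | ∗ | ∗ |
| $\sigma_2$ | 0 | ∗ | 0 | ∗ | ∗ | 1 | ∗ |
| $\sigma_3$ | ∗ | ∗ | 0 | 1 | ∗ | 1 | ∗ |
| $\sigma_4$ | ∗ | ∗ | 0 | ∗ | ∗ | 1 | 0 |
| $\sigma_5$ | 1 | ∗ | 0 | ∗ | ∗ | 1 | ∗ |
| $\sigma_6$ | 1 | ∗ | 0 | ∗ | 0 | ∗ | ∗ |
| $\sigma_7$ | 1 | 1 | ∗ | ∗ | 0 | ∗ | ∗ |

Every pattern leaves exactly $2b$ marked cells free. The sequence flips $J_{k,s}$ and restores both devices. While $J_{k,s}$ is free, a device stores $s$. Write $\sigma\preceq\sigma'$ if $\sigma=\sigma'$, or if $\sigma\prec\sigma'$ is one of the seven relations

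$$\sigma_0\prec\sigma_1\succ\sigma_2\succ\sigma_3\prec\sigma_4\succ\sigma_5\prec\sigma_6\succ\sigma_7.$$

In each relation, $\sigma'$ arises from $\sigma$ by freeing some ones and setting some free cells to $0$.

Let $\mathcal U_\sigma$ contain, with label $\omega$, the addresses in $Q_\omega$ that match $\sigma$. Define $g_\sigma^\pm$ on this domain by counting all unmarked cells, including the spare cells, with target $N/2-\rho$. These sixteen functions share their payload variables.

**Proposition 6 (Exchange).** *Each $\mathcal U_\sigma$ is a domain, and $g_\sigma^\pm$ has depth at most $N+1$. If $\sigma\preceq\sigma'$, then $g^-_\sigma\le g^+_{\sigma'}$.*

### 4.4 The Complete Function

In each phase, let $\mathcal U_0$ be the set of addresses with exactly one all-one set $A_t$ and exactly one all-zero set $A'_{t'}$. With label $(t,t')$, this is a domain.

List $M_t\cup M'_{t'}$ as $m_1,\dots,m_{2b}$. *Stage $j$* counts $[N]\setminus\{m_1,\dots,m_j\}$ together with $r_1,\dots,r_j$. Its counted values encode a string $x\in\{0,1\}^N$, with $r_l$ standing for $m_l$.

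Put $\lambda=\lceil\log_2(2b+1)\rceil$. Let $\gamma_0,\dots,\gamma_{2b}$ be a path in the $\lambda$-cube. Each phase has three kinds of controls.

1. **Transfer controls** have index $k=(k',\gamma_j)$, where $k'\in\{0,1\}^{\kappa-\lambda}$. They use $g^-$ on $\mathcal U_0$ at stage $j$, with target $N/2$.
2. **Rest controls** $(k,e)$, for $e\in\{0,1\}$, use $g^-$ on $\mathcal U_0$ at stage $2b$, with target $N/2+ew$.
3. **Exchange controls** $(k,\sigma,\pm)$ use $g^\pm_\sigma$.

Apart from the sharing in Section 4.3, different controls have disjoint payload variables. Within a phase, the following controls are adjacent:

- consecutive transfer controls with the same $k'$;
- a stage-$2b$ transfer control and the rest control $(k,0)$ with the same index;
- rest controls $(k,e)$ and $(\tilde k,e)$, when $k$ and $\tilde k$ differ in one bit;
- $(k,\sigma,-)$ and $(k,\sigma',+)$, when $\sigma\preceq\sigma'$;
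- $(k,0)$ and $(k,\sigma_0,-)$, and likewise $(k,1)$ and $(k,\sigma_7,-)$.

The stage-$0$ transfer controls of the two phases with the same $k'$ are also adjacent. The second phase lets the exchanges reach the cells that hold the devices in the first.

**Proposition 7 (Large treewidth).** *Proposition 5 applies to these controls with $d=N+3$. The sets in Section 4.3 can be chosen so that every monotone refinement $f$ of the assembled function satisfies*
$$\operatorname{tw}(G_f)=\Omega\!\left(\frac{2^{N+\kappa}}{N\log^2N}\right).$$

Given $D$, take the largest even $N$ for which the depth bound $N+\kappa+O(\log\kappa)$ is at most $D$. Then $2^{N+\kappa}\ge2^D/\log^{O(1)}D$. Applying Proposition 7 to a maximal refinement gives the lower bound in Theorem 1. Proposition 3 gives the upper bound.

## 5 Conclusion

The ancestor-local assumption behind the $O_D(F^D)$ formulation cannot be relaxed to allow monotonicity. The optimal exponent becomes $2^D/D$ up to polylogarithmic factors, and a union of junction-tree LPs attains it.

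These estimates are asymptotic in $D$ and do not determine $\mu(D)$ at small depths. The logarithmic factors remain open, as does the factor $D$ between the two exponents in Corollary 1.

# Electronic Companion

## EC.1 Proofs for the Formulation

The following lemma combines the entropy argument of Chan et al. (2016) and Lee et al. (2015) with a parity obstruction of the kind used by Atserias et al. (2007).

**Lemma EC.1.** *Let $G=(V,E)$ be connected, with treewidth $\mu-1\ge2$. The convex hull of the vectors*
$$(\mathbf 1\{i_u=j,\ i_v=j'\})_{uv\in E,\ j,j'\in[m]},\qquad i\in[m]^V,$$
*has extension complexity $\Omega_G(m^\mu)$.*

*Proof.* *A parity inequality.* Choose bits $c_v$ with odd sum. Let $\Omega_v$ be the set of binary assignments of parity $c_v$ to the edges at $v$. For $\alpha\in\prod_v\Omega_v$, an odd number of edges receive different values from their two ends. Let $\phi(\alpha)$ be this number minus one, so $0\le\phi\le|E|$.

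By Seymour and Thomas (1993), we can choose a component $H(X)$ of $G-X$ for each $|X|<\mu$, so that $X\subseteq X'$ implies $H(X')\subseteq H(X)$. Pick $r\in H(X)$. Take a uniform assignment to $E$ that has the required parity at every vertex except $r$. Let $\Delta_X$ be its marginal density on $\prod_{v\in X}\Omega_v$.

Flipping the edges of a path in $H(X)$ shows that $\Delta_X$ does not depend on $r$. The densities are therefore consistent. By inclusion–exclusion,
$$\Delta=\sum_{|X|<\mu}\ \sum_{X'\subseteq X}(-1)^{|X\setminus X'|}\Delta_{X'}$$
has marginals $\Delta_X$. The two ends of each edge agree under these marginals, so $\mathbb E[\Delta\phi]=-1$.

*Factorization.* Let $y_{v,j}\in\Omega_v$ be independent and uniform, and put $y_i=(y_{v,i_v})_v$. For fixed $y$, the value $\phi(y_i)$ is a nonnegative affine function of the vector indexed by $i$. By Yannakakis (1991), an LP with $R$ inequalities gives
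$$\phi(y_i)=\sum_{r=0}^Ra_r(i)b_r(y),\qquad a_r,b_r\ge0.$$
Normalize so that $\mathbb Eb_r=1$, and write $\max b_r=e^{\ell_r}$. Then $\sum_ra_r(i)\le|E|$ and $a_r(i)\le|E|e^{-\ell_r}$.

*Few coordinates matter.* Fix $b=b_r$ and $\varepsilon>0$. Let $b_J$ be the conditional expectation of $b$ given the coordinates $J$. Starting from $J=\varnothing$, add any set of at most $|V|$ coordinates that raises $\mathbb E[b_J\ln b_J]$ by more than $\varepsilon^2/2$. This quantity never exceeds $\ell_r$, so the process stops with $|J|\le2|V|\ell_r/\varepsilon^2$.

For $I=\{(v,i_v):v\in V\}$, Pinsker's inequality now gives $\|b_{I\cup J}-b_J\|_1\le\varepsilon$. Conditioning on $I$ gives $\|b_I-b_{I\cap J}\|_1\le\varepsilon$.

The expectation $\mathbb E[\Delta(y_i)b_{I\cap J}]$ is nonnegative if $|I\cap J|<\mu$, and it is always at least $-\|\Delta\|_\infty$. For uniform $i$, the probability that $|I\cap J|\ge\mu$ is at most $|J|^\mu/(\mu!\,m^\mu)$. Multiplying the factorization by $\Delta(y_i)$ and averaging yields
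$$1\le|E|\,\|\Delta\|_\infty\left(\varepsilon+\sum_{r=0}^R e^{-\ell_r}\frac{(2|V|\ell_r/\varepsilon^2)^\mu}{\mu!\,m^\mu}\right).$$
Take $\varepsilon=1/(2|E|\|\Delta\|_\infty)$ and use $e^{-\ell}\ell^\mu/\mu!\le1$. This gives $R=\Omega_G(m^\mu)$. ∎

**Proof of Proposition 1.** *Upper bound.* Fix a maximal $f$ on variables $V$, and a tree decomposition of $G_f$ with bags of size at most $\mu(D)$. Use one nonnegative variable for each assignment of features to each bag, with normalization and separator-consistency equations.

This LP is the convex hull of the maps $\pi:V\to[F]$ (Kolman and Koutecký, 2015). Each monomial of $f$ is a clique and lies in a bag, so $f^\pi(z_i)$ is linear in the LP variables. The union construction of Balas (1998), over the finitely many maximal $f$, has size $O_D(F^{\mu(D)})$.

*Lower bound.* Let $f$ attain $\mu(D)$, and put $m=\lfloor F/|V|\rfloor$. Create a group of $m$ features for each $v\in V$. Any remaining features duplicate an existing one. Include every observation in which each group is all $0$, all $1$, or a unit vector, with at most two unit vectors. There are $O_D(F^2)$ of them.

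Require the predictions to agree with $f$ on the observations that are constant on every group. This defines a face. A classifier on this face refines $f$, so it has a relevant feature in each group. By maximality it has exactly one. The vertices of the face are thus the functions $f((x_{v,i_v})_v)$ for $i\in[m]^V$.

For an edge $uv$ of $G_f$, fix the other groups where the mixed difference in $u,v$ is nonzero. Set group $u$ to $0$ or $e_j$, and group $v$ to $0$ or $e_{j'}$. The alternating sum of the four predictions is a fixed nonzero multiple of $\mathbf 1\{i_u=j,\ i_v=j'\}$. The face therefore projects onto the polytope of Lemma EC.1. ∎

**Proof of Corollary 1.** The loss of $f^\pi$ is a sum of terms indexed by the monomials of $f$. Their tables take $O_D(nF^D)$ operations to compute. Min-sum message passing takes $O_D(F^{\mu(D)})$ more.

Marx (2010) proves the following under ETH. For no recursively enumerable graph class of unbounded treewidth can binary constraint satisfaction instances $I$, with constraint graph $G$ in the class, be solved in time $\psi(G)\|I\|^{o(\operatorname{tw}(G)/\log\operatorname{tw}(G))}$.

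Apply this to the graphs $G_f$ attaining $\mu(D)$, which are computable from $D$. For domain size $m$, use the data set above. On the face, the number of satisfied constraints is linear in the predictions. Its coefficients are integers, because mixed differences of a monotone Boolean function lie in $\{0,\pm1\}$. Their total magnitude is $O_D(m^2)$, so further weights of this order enforce the face.

Each integer coefficient is realized by repeated observations with the appropriate label. Thus $n=O_D(m^2)$ and $F=O_D(m)$. The claim follows because $\log_2\mu(D)\le D$. ∎

## EC.2 Proofs for the Upper Bounds

Write $x^i$ for $x$ with bit $i$ flipped, and let $X_i=\{x:f(x)\ne f(x^i)\}$. Probabilities refer to a uniform input.

**Lemma EC.2.** *Let $f$ have depth at most $h$, and let $U$ be a nonempty set of relevant variables. Then*
$$\Pr\Big[\bigcup_{i\in U}X_i\Big]\ge(|U|+1)2^{-h}.$$

*Proof.* We use induction on $h$. Let the root query $j$, with subfunctions $f_0,f_1$. Let $U_c$ consist of the members of $U\setminus\{j\}$ relevant to $f_c$.

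If $U_c\ne\varnothing$, the half-cube $x_j=c$ contributes at least $(|U_c|+1)2^{-h}$ by induction. This proves the claim when $j\notin U$.

If $j\in U$, the same bound holds even when $U_c=\varnothing$. Indeed, $f_1-f_0$ is a nonzero multilinear polynomial of degree at most $h-1$, so it is nonzero with probability at least $2^{1-h}$. Adding the two halves completes the proof. ∎

**Proof of Proposition 2.** Fewer than $2^L\le2^D/D^2$ variables occur above the blocks. By Hoeffding's inequality, at most $2^{L+1}/D^2$ blocks are unbalanced, and they contain at most $2^{D+1}/D^2$ variables. At most $10\cdot2^D/D$ variables have $m_i>D/10$. This proves the first claim.

Let $i$ be light and $x\in X_i$. Then $x$ reaches a balanced block that queries $i$. Consider a variable $j$ on the path to this block. If $x^j\in X_i$, then $x^j$ also reaches a block that queries $i$. Different $j$ give different blocks, because the paths diverge at different nodes. So $x^j\in X_i$ for at most $m_i$ such $j$.

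Suppose $f(x)=1$, $x_j=1$, and $x^j\notin X_i$. Monotonicity gives $f((x^i)^j)\le f(x^i)=0$, and hence $f(x^j)=0$. Thus $x$ is sensitive to at least
$$L/2-\sqrt{D\ln D}-D/10\ge D/4$$
variables. The case $f(x)=0$ is dual.

The expected number of sensitive variables is at most $\sqrt D$ (O'Donnell and Servedio, 2007). The union of the sets $X_i$ over light $i$ therefore has probability at most $4/\sqrt D$. By Lemma EC.2, applied inside each block, its probability is at least $2^{-D}\sum_{i\text{ light}}m_i$. ∎

**Proof of Proposition 3.** Let $U$ be the set of light variables with $m_i\le\sqrt D$. By Proposition 2, only $O(2^D/D)$ variables lie outside $U$. For $i\in U$, call two blocks *$i$-linked* if they are reached by comparable points of $X_i$.

*The blocks that query $i$ are connected by these links.* Otherwise, divide them into two nonempty groups with no link between them. Replace $i$ by a new variable in the second group. The new tree refines $f$ and has one more relevant variable. We show that it is monotone, which contradicts maximality.

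A violation would give inputs $x,x'$ of $f$ with $f(x)=1$, $f(x')=0$, and $x\le x'$ outside coordinate $i$. Here coordinate $i$ holds the copy used by the block reached. Since $f$ is monotone, $x_i=1$, $x'_i=0$, and both points lie in $X_i$. Then $x^i\le x'$ shows that their blocks are in the same group. They use the same copy, so $x_i\le x'_i$, a contradiction.

*Links are short.* Let $x\le x'$ in $X_i$ reach blocks $\beta,\beta'$. We may take $x_i=x'_i=1$. Let $P^c_\beta$ be the set of variables answered $c$ on the path to $\beta$.

Take $j\in P^1_{\beta'}\setminus P^1_\beta$ that is not among the at most $h$ variables queried on $x$ inside $\beta$. The point $(x')^j$ retains all ones on the path of $x$, so it has value $1$. Flipping its bit $i$ gives value $0$. Thus $(x')^j\in X_i$, and different $j$ reach different blocks. Hence
$$|P^1_{\beta'}\setminus P^1_\beta|\le m_i+h,\qquad |P^0_\beta\setminus P^0_{\beta'}|\le m_i+h,$$
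where the second bound is dual. Both paths are balanced and have $L$ literals. Their sets of literals therefore have symmetric difference at most $r=O(\sqrt{D\log D})$.

*A random partition.* As in min-wise hashing (Broder, 1997), order all literals at random. Classify each block by the first $h$ of its path literals in this order. Two linked blocks fall into different classes with probability at most $hr/L$.

Take a spanning tree of links for each $i\in U$. The expected number of variables in $U$ that occur in more than one class is at most
$$\frac{hr}{L}\sum_{i\in U}m_i=O\!\left(\frac{2^D\log^{3/2}D}{D}\right).$$
Fix an order achieving this bound. Delete these variables and all variables outside $U$ from $G_f$.

Every monomial of $f$ lies on a root-to-leaf path, so each remaining component lies within one class. The blocks of a class share $h$ literals. There are thus at most $2^{L-h}$ of them, containing at most $2^L\le2^D/D^2$ variables. Taking the deleted set together with each component as a bag proves the bound. ∎

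## EC.3 Proofs for the Construction

### EC.3.1 Minors and assembly

**Proof of Proposition 4.** Write $g=f^\pi$, and call the preimages of a variable its copies. For $a\in\mathcal A_v$, fix the copies of the address bits according to $a$. Set the copies of all payload variables other than $\xi_v$ to $0$. The restriction $f_a$ is nonconstant. Its set $B_a$ of relevant variables is connected in $G_f$.

If $a\le a'$ lie in $\mathcal A_v$, then $f_a\le f_{a'}$. The sets $B_a$ and $B_{a'}$ must meet: otherwise, setting $B_a$ to $1$ and $B_{a'}$ to $0$ violates this inequality. Hence the sets $B_v=\bigcup_{a\in\mathcal A_v}B_a$ are connected and pairwise disjoint.

For an edge $uv$, fix the address $a\vee a'$. Leave the copies of $\xi_u,\xi_v$ free, and set the other payload copies to $0$. This restriction vanishes at $0$, so it has a maximal false point. It dominates $f_a$ and $f_{a'}$, so that point has a zero in $B_a$ and a zero in $B_{a'}$. Raising either or both gives value $1$. Their mixed difference is $-1$, which gives an edge between $B_u$ and $B_v$. ∎

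**Proof of Proposition 5.** Give $p=(k,m)$ the tag $(|k|,\sum_j jk_j,m)$, a checksum as in Graham and Sloane (1980). There are $\kappa^{O(1)}$ tags.

Encode the tags by words of length $\ell=O(\log\kappa)$, so that the union of at most two words covers no other word (Kautz and Singleton, 1964). Random words suffice, since each triple fails with probability at most $(7/8)^\ell$. Let $c(p)$ be $k$ followed by its encoded tag.

Suppose $c(p'')\le c(p)\vee c(p')$, with $p,p'$ equal or adjacent. Then $p''$ has the tag of one of them, say $p$. Its index lies below $k\vee k'$ and has weight $|k|$. It therefore omits at most one bit of $k\vee k'$, and the checksum identifies that bit. So $p''=p$.

Define $g(c,\cdot)=1$ if $c$ lies below no word $c(p)\vee c(p')$ with $p,p'$ adjacent. Otherwise, let $g(c,\cdot)$ be the disjunction of the $g_p$ with $c(p)\le c$. This function is monotone. After $c$ is read, it is a constant, one $g_p$, or the disjunction for two adjacent controls. ∎

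### EC.3.2 Exchanges and depth

**Proof of Proposition 6.** Let $\sigma\preceq\sigma'$ and $a\le\hat a$. Suppose $a\in\mathcal U_\sigma$ has label $\omega=(s,t,t')$, and $\hat a\in\mathcal U_{\sigma'}$ has label $\hat\omega=(\hat s,\hat t,\hat t')$. Ones pass from $a$ to $\hat a$, and zeros pass from $\hat a$ to $a$.

*The messages agree.* If $\sigma$ sets $J_{k,s}$ to $1$, apply (Q1) at $\hat a$. If $\sigma'$ sets $J_{k,\hat s}$ to $0$, apply (Q1) at $a$. The remaining pairs are $(\sigma_3,\sigma_3)$, $(\sigma_3,\sigma_4)$, and $(\sigma_4,\sigma_4)$.

In the first two, $M_t[S_s]$ is all $1$ at $\hat a$, so $t=\hat t$ by (Q2). Also $M_t[\bar S_{\hat s}]$ is all $0$ at $\hat a$. Hence $S_s\subseteq S_{\hat s}$, and $s=\hat s$. The third pair is dual.

*The keys agree.* If $\sigma$ sets $A_t$ to $1$, then (Q2) at $\hat a$ gives $t=\hat t$. Otherwise $\sigma'$ sets $M_{\hat t}[\bar S_s]$ to $0$, and (Q2) at $a$ gives $t=\hat t$. Dually, $t'=\hat t'$.

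*Consequences.* The interval $[a,\hat a]$ lies in $Q_\omega$. Each of its points has the ones of $\sigma$ and the zeros of $\sigma'$, so it matches both patterns. Taking $\sigma=\sigma'$ shows that labels are unique and that $\mathcal U_\sigma$ is a domain.

Now consider an address at which $g^-_\sigma$ is not identically $0$ and $g^+_{\sigma'}$ is not identically $1$. It lies in such an interval, where the two functions coincide. Thus $g^-_\sigma\le g^+_{\sigma'}$.

*Depth.* First find $s$. For $\sigma_3$, read the first device's memory regions and find the unique key with at least $w$ ones. The regions of these ones form $S_s$. For $\sigma_4$, do the dual. For the other patterns, read all data cells.

Next find each remaining key. Read the device's key regions if the pattern fixes its key cells. Otherwise read its memory regions indexed by $\bar S_s$. On $\mathcal U_\sigma$, conditions (Q1)–(Q3) make every answer unique, and no free cell is read.

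Test membership by reading all cells of $[N]$ except the $2b$ free ones. If the test succeeds, read the spare cells and at most one payload variable, for a total of at most $N+1$. If any step fails, the address is outside $\mathcal U_\sigma$. The value then depends only on $[N]$, so $N$ queries suffice. ∎

**Proof of Proposition 7, depth.** For adjacent exchange controls, the disjunction is $g^+_{\sigma'}$. The stage-$0$ controls of the two phases depend only on $[N]$ and one payload variable each.

For every other adjacent pair, first read the key regions. Outside $\mathcal U_0$, both functions depend only on $[N]$. Inside $\mathcal U_0$, two transfer or rest controls count at most $N+1$ cells between them, and use at most two payload variables.

It remains to treat a rest control and $g^-_\sigma$, for $\sigma\in\{\sigma_0,\sigma_7\}$. Here $\mathcal U_\sigma\subseteq\mathcal U_0$. Let an address have label $(t,t')$ in $\mathcal U_0$. Any point of $\mathcal U_\sigma$ below it has the same keys, and stays in $\mathcal U_\sigma$ when $M_t\cup M'_{t'}$ is reset. So neither function depends on these $2b$ cells, and $N+2$ queries suffice. ∎

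### EC.3.3 Expansion and treewidth

**Proof of Proposition 7, treewidth.** *Choice of the devices.* Entropy estimates for binomial coefficients give $5w/4\le b\le4w/3$ for large $w$. Minimality of $b$ gives $\binom bw\le\frac b{b-w}2^w\le5\cdot2^w$. Each later binomial coefficient is at most a third of the preceding one. Thus
$$2^{-b}\sum_{j\ge w}\binom bj\le7.5\cdot2^{-\rho}.$$

Choose all cells of the device sets independently and uniformly from their regions. For distinct keys, $\mathbb E\,2^{|A_t\cap A_{\tilde t}|}$ and $\mathbb E\,2^{|M_t\cap M_{\tilde t}|}$ are at most $(1+1/(2b))^b<2$. Allowing $j$ cells to be reset multiplies the probability of an event by at most $2^j$. So, for uniform $y\in\{0,1\}^Y$ and fixed $s,t$, condition (Q2) fails with probability at most
$$\delta2^\rho\cdot2\,(1+1+7.5)\,2^{-\rho}<1/2.$$

Call $s$ *usable* for $y$ if some keys $t,t'$ have $A_t$ all $1$ and $A'_{t'}$ all $0$, and satisfy (Q2) and (Q3). These two conditions do not depend on the values of the marked cells, and the events for different keys are disjoint. Hence each $s$ is usable with probability at least $\delta^2/4$.

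Fix devices attaining this bound on average over $s$ and $y$. Call $y$ *good* if at least a fraction $\delta^2/8$ of the messages are usable and $\big||y|-|Y|/2\big|\le\sqrt N$. By averaging and Chebyshev's inequality, a constant fraction of the strings $y$ are good.

*The graph.* Let $\Gamma$ have a vertex $(i,k,x)$ for each payload variable of a rest control in phase $i$ whose string $x$ has $x|_{Y_i}$ good. Here $|x|\in\{N/2,N/2+w\}$. There are three types of edges.

- *Cube edges* change one bit of $k$.
- *Exchange edges* flip $J_{k,s}$ from $0$ to $1$ in a string of weight $N/2$, when $s$ is usable and (Q1) holds.
- *Bridges* join $(1,k,x)$ to $(2,k,x)$, when both exist, $|x|=N/2$, and $k=(k',\gamma_{2b})$.

A subdivision of $\Gamma$ satisfies Proposition 4. Each exchange edge is subdivided by the shared payload variable of Section 4.3. Each bridge is subdivided by the transfer variables that encode $x$.

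To check this, note that under a fixed control the addresses selecting a variable form a subcube. For an exchange variable, the subcubes for $\sigma\preceq\sigma'$ intersect. Together with their common points under the words $c(p)\vee c(p')$, they form a set connected under comparability.

For each edge of the subdivision, its two variables are selected at a common point by adjacent controls. For transfer stages $j-1$ and $j$, give $m_j$ and $r_j$ the same value. For the ends of an exchange, use $\sigma_0$ and $\sigma_7$. In the other cases the two subcubes coincide. The disjunction at the common point vanishes when the payload is $0$. It therefore suffices to bound $\operatorname{tw}(\Gamma)$.

*Expansion with a fixed device string.* Fix a phase and a good $y$. The corresponding vertices, with their cube and exchange edges, form a *fiber*. Put $N'=N-|Y|$ and $u=N/2-|y|$, so $|u-N'/2|\le\sqrt N$. The data strings in the fiber have weight $u$ or $u+w$.

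Choose the sets $J_{k,s}$ independently and uniformly. By (Q1), the exchange edges with index $k$ form a matching on the data strings. Its Laplacian $\mathcal L_k$ has norm at most $2$.

Every pair of data strings $x\le x'$ on the two levels is an edge with the same probability $q$. Given $J_{k,s}=x'\setminus x$, each other message violates (Q1) with probability at most $(2+o(1))2^{-w}$, because $w=o(\sqrt N)$. So (Q1) holds with probability at least $1/2$. Summing these disjoint events over usable $s$ gives $q=\Omega\big(2^w/\binom{N'}w\big)$.

Both degrees in the full inclusion graph between the levels are $(1+o(1))2^{-w}\binom{N'}w$. Its normalized incidence operator is a product of $w$ one-level operators. The operator between levels $j$ and $j+1$ has squared second singular value
$$\frac{j(N'-j-1)}{(j+1)(N'-j)}\le\frac j{j+1},$$
by the Bernoulli–Laplace spectrum (Diaconis and Shahshahani, 1987). The product therefore has second singular value at most $\sqrt{u/(u+w)}\le1-w/(2N)$. Hence $\mathbb E\mathcal L_k$ has least eigenvalue $\Omega(w/N)$ on vectors orthogonal to the constants.

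We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of dimension $d$ and norm at most $2$, whose mean has least eigenvalue $\tau$. The sum has least eigenvalue below $\tau/2$ with probability at most $de^{-\tau/16}$.

For $\sum_k\mathcal L_k$, we have $d\le2^N$ and $\tau=\Omega(2^\kappa w/N)=\Omega(Nw)$. A union bound gives one choice of the sets for which $\sum_k\mathcal L_k$ has spectral gap $\Omega(2^\kappa w/N)$, for both phases and all good $y$.

Let $\varphi$ be a function on a fiber, and let $\mathcal E$ be its sum of squared differences over edges. Let $\bar\varphi(x)$ be its average over $k$. The Poincaré inequality on the cube gives $\sum_{x,k}(\varphi-\bar\varphi)^2\le\mathcal E/2$. Since the exchange edges form matchings, it follows that $\sum_k\bar\varphi^{\mathsf T}\mathcal L_k\bar\varphi\le5\mathcal E$.

These two inequalities show that the fiber has Laplacian spectral gap $\Omega(w/N)$. Thus any set containing at most half of its vertices has $\Omega(w/N)$ boundary edges per vertex.

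*Deleting vertices.* Delete $z$ vertices from a fiber. Its degrees are at most $\kappa+1$. So any union of remaining components that contains at most half of the fiber has size at most some $B=O(z\kappa N/w)$, and we may take $B\ge z$.

If one component contains more than half of the fiber, it misses at most $2B$ vertices. Otherwise, adding components one at a time shows that the whole fiber has at most $4B$ vertices. In either case, all but $4B$ vertices lie in one *main* component, which may be empty.

Each bridge end lies in its own cube of $2^\lambda=\Theta(w)$ vertices, obtained by varying the last $\lambda$ bits of $k$. If the end is outside the main component, its cube either contains a deleted vertex or lies wholly outside that component. The number of such ends is therefore at most
$$z+4B/2^\lambda=O(z/\eta),\qquad \eta=\frac{w^2}{\kappa N}.$$

Each pair $(y_1,y_2)$ of good strings gives one fiber in each phase. These two fibers are joined by
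$$2^{\kappa-\lambda}\binom{N-2|Y|}{N/2-|y_1|-|y_2|}$$
bridges. These numbers are within a constant factor of one another, and their sum is $\Lambda=\Theta\big(2^{N+\kappa}/(w\sqrt N)\big)$.

Now delete at most $\varepsilon\eta\Lambda$ vertices of $\Gamma$. All but $O(\varepsilon\Lambda)$ bridges still join main components. Hence all but a fraction $O(\varepsilon)$ of the pairs $(y_1,y_2)$ have their main components joined. Some $y_1$ is then joined to all but a fraction $O(\varepsilon)$ of the strings $y_2$. The component containing it includes all but $O(\varepsilon\Lambda)$ bridges.

For a small constant $\varepsilon$, this component contains more than half of the phase-$1$ bridge ends. In a graph of treewidth $t$, however, any vertex set can be split by deleting at most $t+1$ vertices so that no component contains more than half of it. Therefore
$$\operatorname{tw}(\Gamma)+1>\varepsilon\eta\Lambda=\Omega\!\left(\frac{2^{N+\kappa}\,w}{\kappa N^{3/2}}\right)=\Omega\!\left(\frac{2^{N+\kappa}}{N\log^2N}\right).$$
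Treewidth does not increase on taking minors, so Proposition 4 completes the proof. ∎
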